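# Separating Multiple Cover and Extended Cover Inequalities for the Multiple Knapsack Problem Is Strongly NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira, Martin and Weismantel proved that separating minimal cover inequalities is $\mathcal{NP}$-hard. They conjectured that their inequalities involving several knapsacks cannot be separated in polynomial time either. We prove $\mathcal{NP}$-completeness for all three of these classes. For multiple cover and extended cover inequalities it holds in the strong sense, even with identical knapsacks, two item weights, and a vertex of the relaxation containing all single knapsack inequalities. Both problems are also W[1]-hard in the largest weight $W$. At points of that relaxation we solve both in polynomial time for every fixed $W$. For heterogeneous two-cover inequalities we give a pseudopolynomial algorithm.

## 1 Introduction

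An instance $(N,M,f,F)$ of the *multiple knapsack problem* consists of a set $N$ of items with positive integer weights $f_i$ and a set $M$ of knapsacks with positive integer capacities $F_k$. A feasible solution is a vector $x\in\{0,1\}^{N\times M}$ satisfying the *knapsack constraints* and the *SOS constraints*

$$\sum_{i\in N}f_ix_{ik}\le F_k\quad(k\in M),\qquad \sum_{k\in M}x_{ik}\le 1\quad(i\in N).$$

The convex hull of these vectors is denoted by $MK$. A cutting plane algorithm works with classes of inequalities valid for $MK$. For each class it faces the *separation problem*: given a rational point $y$, find a member of the class that $y$ violates, or conclude that there is none.

Ferreira, Martin and Weismantel [FMW93b, Theorem 3.1] showed that this problem is $\mathcal{NP}$-hard for minimal cover inequalities, and they conjectured that their other classes are intractable as well. Klabjan, Nemhauser and Tovey [KNT98] extended the hardness of cover separation to optimal solutions and extreme points of linear relaxations. Gu, Nemhauser and Savelsbergh [GNS99] treated lifted covers. The closest earlier work is that of Del Pia, Linderoth and Zhu [DLZ22]. They settled the conjecture for $(1,d)$-configurations, and also proved hardness for weight inequalities and for the extended covers of Balas. The last class concerns one knapsack and differs from the class of the same name studied here.

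All these results deal with *individual* inequalities, which are derived from a single knapsack constraint. The whole single knapsack polytope can be separated in pseudopolynomial time [Bo92]. For small weights, an algorithm can therefore enforce all individual inequalities. The question is then whether it can go on with the *joint* inequalities of [FMW93a, FMW93b], which link several knapsacks. To our knowledge, this part of the conjecture has remained open.

We settle it, and show that for two of the three classes the difficulty persists with polynomially bounded data. Write $W:=\max_i f_i$ and $\sigma:=|N|+|M|$. Running times in the table omit factors polynomial in the input length.

| Class | Hardness | Exact algorithm |
|---|---|---|
| multiple cover | strongly $\mathcal{NP}$-complete, W[1]-hard in $W$ | $\sigma^{O(W)}$, if $y$ is in the linear relaxation |
| extended cover | strongly $\mathcal{NP}$-complete, W[1]-hard in $W$ | $\sigma^{O(W)}$, if $y$ also satisfies all individual inequalities |
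| heterogeneous two-cover | $\mathcal{NP}$-complete | $W^{O(1)}$ |

The hardness in the first two rows holds at points satisfying every individual inequality. Under the hypothesis Almost-ETH, stated in Section 3, it also holds when the inequality sought is violated by almost the largest possible amount.

Section 2 introduces the inequalities. Section 3 contains the hardness proofs, and Section 4 the algorithms.

## 2 The Multiple Knapsack Polytope

As in [FMW93b], we assume $f_i\le F_k$ for all $i$ and $k$. We write $f(S):=\sum_{i\in S}f_i$ and $y(S,J):=\sum_{i\in S}\sum_{k\in J}y_{ik}$, and we omit braces around singletons. Logarithms are to base 2.

Let $LP$ be the set of points of $[0,1]^{N\times M}$ satisfying the knapsack and SOS constraints. Define

$$SK_k:=\operatorname{conv}\{x\in\{0,1\}^N\mid f^Tx\le F_k\},$$

$$Q:=\{x\in LP\mid (x_{ik})_{i\in N}\in SK_k\text{ for all }k\in M\}.$$

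Thus $Q$ arises from $LP$ by adding all individual inequalities.

A set $S\subseteq N$ is a *cover* for $k$ if $f(S)>F_k$. It is *minimal* if no proper subset is a cover. Its *cover inequality* is $x(S,k)\le|S|-1$. The three joint classes are the following (see [W90], [FMW93a], [FMW93b]).

**Multiple cover inequalities.** For $S\subseteq N$ and $J\subseteq M$ with $f(S)>F(J)$,

$$x(S,J)\le |S|-1.$$

**Extended cover inequalities.** Let $S$ be a minimal cover for $k$, and let $\emptyset\ne L\subseteq M\setminus\{k\}$. Let $T_l$, $l\in L$, be pairwise disjoint subsets of $N\setminus S$ such that $T_l\cup\{i\}$ is a cover for $l$ whenever $i\in S$. The inequality is

$$x(S,L\cup\{k\})+\sum_{l\in L}x(T_l,l)\le |S|-1+\sum_{l\in L}|T_l|.$$

**Heterogeneous two-cover inequalities.** Let $k\ne l$, let $S$ be a cover for $k$ with $s:=|S|$, and let $G\subseteq N\setminus S$. Suppose that

$$\text{every $s$-element subset of $S\cup G$ other than $S$ is a cover for $l$.}\tag{H}$$

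The inequality is

$$x(S,k)+(s-1)\,x(S\cup G,l)\le s(s-1).$$

If $G=\emptyset$, condition (H) is void. Otherwise it suffices to test one set, the *test set*. It consists of a lightest item of $G$ and $s-1$ lightest remaining items of $S\cup G$. Hence, for each of the three classes, deciding whether a violated member exists is in $\mathcal{NP}$.

The first two classes have a common generalization. A *conflict* consists of a set $I\subseteq N$ and sets $J_i\subseteq M$, $i\in I$, such that no feasible solution puts every $i\in I$ into a knapsack of $J_i$. It yields the valid *conflict inequality*

$$\sum_{i\in I}x(i,J_i)\le|I|-1.$$

The *deficit* of this inequality at $y$ is

$$\delta:=\sum_{i\in I}\bigl(1-y(i,J_i)\bigr).$$

The inequality is violated exactly when $\delta<1$, and the amount of violation is then $1-\delta$. For $y\in LP$ every term of $\delta$ is nonnegative, so this amount is at most 1.

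## 3 The Separation Problem

### 3.1 Separation of Multiple Cover and Extended Cover Inequalities

We call an instance together with a point $y$ *regular* if

- all knapsacks have the same capacity, and every item has weight 1 or $W$;
- the capacity and a common denominator of the entries of $y$ are at most $\sigma$;
- $y$ is a vertex of $Q$ and satisfies all SOS constraints with equality.

For a suitable objective, such a point is where a cutting plane algorithm arrives after exhausting the individual inequalities.

*Almost-ETH* [M26] is the hypothesis that for no $\eta>0$ can 3SAT with $n$ variables be solved in time $O(2^{n^{1-\eta}})$. We need it only for parts (b) and (c) below.

**Theorem 3.1** *Let $\mathcal C$ be a class of conflict inequalities that contains all multiple cover inequalities or all extended cover inequalities. The following statements hold even for regular inputs.*

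*(a) Deciding whether $y$ violates a member of $\mathcal C$ is strongly $\mathcal{NP}$-hard, and W[1]-hard with parameter $W$.*

*(b) Under Almost-ETH, this cannot be decided in time $\sigma^{O(W^{1-\epsilon})}$ for any $\epsilon\in(0,1)$.*

*(c) Under Almost-ETH, for every $\epsilon\in(0,1)$, no polynomial time algorithm distinguishes the case that $y$ satisfies all conflict inequalities from the case that $y$ violates a member of $\mathcal C$ by at least $1-2^{-(\log\sigma)^{1-\epsilon}}$.*

All three parts rest on one construction. Its input is a finite set $P$, a family $(P_u)_{u\in U}$ of subsets of $P$ with $U=\{1,\dots,a\}$, and integers $R\ge2$, $W\ge3$ and $C$. The family may contain repeated or empty sets. Put

$$\Gamma(S):=\{u\in U\mid P_u\cap S\ne\emptyset\},\qquad d_i:=|\Gamma(i)|.$$

We require:

- (A1) $W\le C<|P|$, and $|P_u|\le W-3$ for all $u\in U$;
- (A2) $d_i\le R\le a$ for all $i\in P$;
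- (A3) $\sum_{i\in P}(1-d_i/R)\le C$.

The construction will encode the number

$$\nu:=\min\{|\Gamma(S)|\mid S\subseteq P,\ |S|=C+1\}.$$

Take new elements $z_1,\dots,z_{a-1}$ and let $\Omega:=U\cup\{z_1,\dots,z_{a-1}\}$. Set $\gamma_v:=1/R$ for $v\in U$ and $\gamma_v:=1-1/R$ for $v\in\Omega\setminus U$. There is a knapsack $0$, and there are two knapsacks $v,v'$ for each $v\in\Omega$. All have capacity $C$. The items and the point $y$ are as follows, with all unspecified entries equal to zero.

- For each $v\in\Omega$ there is a *heavy item* $h_v$ of weight $W$, with $y_{h_vv}=1-\gamma_v$ and $y_{h_vv'}=\gamma_v$.
- For each $v\in\Omega$ there is a set $\Phi_v$ of $C-W$ *fillers* of weight 1, with $y_{iv}=1$ for $i\in\Phi_v$.
- Each *light item* $i$ has weight 1 and an associated set $B_i\subseteq\Omega$. Its entries are $y_{iv}=\gamma_v$ for $v\in B_i$ and $y_{i0}=1-\gamma(B_i)$.

The light items are the elements $i\in P$, with $B_i:=\Gamma(i)$, and $2a-1$ further items called *links*. The links have the sets

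$$\{u,z_u\}\ \text{ and }\ \{u+1,z_u\}\quad(1\le u<a),\qquad\text{and}\qquad\{1,\dots,R\}.$$

Every link has $\gamma(B_i)=1$ and hence $y_{i0}=0$. Let $\Lambda_v$ be the set of light items $i$ with $v\in B_i$. It contains at most three links, so $|\Lambda_v|\le W$ by (A1).

**Lemma 3.2** *The constructed input is regular.*

**Proof.** By (A2) we have $y\ge0$. The SOS constraints hold with equality. Also $C<|P|\le\sigma$, and the denominator $R$ satisfies $R\le a\le\sigma$.

We check that $y\in Q$. Column $v$ of $y$ is the convex combination, with coefficients $1-\gamma_v$ and $\gamma_v$, of the incidence vectors of $\Phi_v\cup\{h_v\}$ and $\Phi_v\cup\Lambda_v$. Both sets weigh at most $C$. Column $v'$ is supported on one item. Column $0$ is supported on items of weight 1 and has sum at most $C$ by (A3). It lies in $SK_0$ because $\{x\in[0,1]^P\mid x(P)\le C\}$ is integral.

To see that $y$ is a vertex, let $x$ satisfy with equality every inequality that is valid for $Q$ and tight at $y$. Then $x$ vanishes wherever $y$ does and satisfies the SOS equations. In particular, $x$ agrees with $y$ on the fillers.

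For $i\in\Lambda_v$, the set $\Phi_v\cup\{h_v,i\}$ is a cover for $v$ whose inequality is tight at $y$. Therefore $x_{iv}=\beta_v$, where $\beta_v:=1-x_{h_vv}$. The SOS equations of the links now read

$$\beta_u+\beta_{z_u}=1=\beta_{u+1}+\beta_{z_u}\quad(1\le u<a),\qquad \beta_1+\dots+\beta_R=1.$$

Their only solution is $\beta=\gamma$. The remaining SOS equations give $x=y$. ■

**Lemma 3.3** *Some multiple cover inequality and some extended cover inequality have deficit $\nu/R$ at $y$. Every conflict inequality has deficit at least $\min\{1,\nu/R\}$.*

**Proof.** Let $S\subseteq P$ attain $\nu$. It is a minimal cover for knapsack $0$. Put $L:=\Gamma(S)$, which is nonempty by (A2) and (A3). For $u\in L$ put $T_u:=\Phi_u\cup\{h_u\}$, so that $f(T_u)=C$. These sets define an extended cover inequality. Moreover, $S\cup\bigcup_{u\in L}T_u$ and $L\cup\{0\}$ define a multiple cover inequality. In both cases each $h_u$, $u\in L$, contributes $1/R$ to the deficit, and all other items contribute zero.

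Now let $(I,(J_i))$ be any conflict with $\delta<1$. By the SOS equations,

$$\delta=\sum_{i\in I}\ \sum_{k\notin J_i}y_{ik}.\tag{1}$$

Call $v\in\Omega$ *blocked* if $h_v\in I$ and $v'\notin J_{h_v}$. We assign items of $I$ as follows.

1. Put each filler in $\Phi_v\cap I$ into $v$.
2. Put $h_v\in I$ into $v$ if $v$ is blocked, and into $v'$ otherwise.
3. Put a light item $i\in I$ into an unblocked knapsack of $B_i\cap J_i$, if there is one.

Since $\delta<1$, every $i\in I$ has $y(i,J_i)>0$. Hence steps 1 and 2 also place each item in a knapsack of its set $J_i$. No capacity is exceeded: besides fillers, knapsack $v$ receives either $h_v$ or a subset of $\Lambda_v$. Knapsack $0$ is still empty.

Let $S$ be the set of light items of $I$ left unassigned. Consider $i\in S$ and $v\in B_i$. Either $v$ is blocked, and (1) contains the term $y_{h_vv'}=\gamma_v$, or $v\notin J_i$, and (1) contains the term $y_{iv}=\gamma_v$. Different $v$ give different terms, none of them in column $0$. Thus

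$$\delta\ \ge\ \gamma\Bigl(\bigcup_{i\in S}B_i\Bigr)+\sum_{i\in S:\ 0\notin J_i}y_{i0}.\tag{2}$$

Every light item has $\gamma(B_i)+y_{i0}=1$, and every link has $\gamma(B_i)=1$. So $\delta<1$ forces $S\subseteq P$ and $0\in J_i$ for all $i\in S$. If $|S|\le C$, we could complete the assignment by putting $S$ into knapsack $0$, contrary to the definition of a conflict. Hence $|S|\ge C+1$, and (2) gives $\delta\ge|\Gamma(S)|/R\ge\nu/R$. ■

**Proof of Theorem 3.1.**

(a) The following problem is $\mathcal{NP}$-complete [K72] and W[1]-hard with parameter $q$ [DF95].

> (CLIQUE) Given a graph $(V,E)$ and an integer $q\ge2$, are there $q$ pairwise adjacent vertices?

Put $t:=\binom q2$. We may assume $|E|\ge t$. After adding isolated vertices, we can partition $V$ into $g\ge3$ blocks of size $q+2$. Let $P:=V$. The family contains every edge once and every block $\mu:=q|E|$ times, so $a=g\mu+|E|$. Set

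$$W:=q+5,\qquad C:=|V|-q-1,\qquad R:=a-t+1.$$

Condition (A1) holds because $C\ge2q+5$. Condition (A2) follows from $d_i\le\mu+|E|\le g\mu<R\le a$. Condition (A3) follows from

$$\sum_{i\in P}d_i=(q+2)g\mu+2|E|\ \ge\ (q+1)a\ \ge\ (q+1)R.$$

A subset of $P$ of size $C+1$ is the complement of a set $X$ of $q$ vertices. It meets every block, and it meets every edge not contained in $X$. Consequently

$$\nu=a-\max_{|X|=q}|E(X)|,$$

where $E(X)$ is the set of edges inside $X$. So $\nu<R$ holds exactly when there is a clique of size $q$. By Lemma 3.3, this is exactly when $y$ violates a member of $\mathcal C$. The reduction takes polynomial time, produces regular inputs, and has $W=q+5$. This proves (a).

(b) Almost-ETH also excludes time $O(2^{m^{1-\eta}})$, for every $\eta>0$, for 3SAT with $m$ clauses [M26, Lemma 4]. The standard reduction [K72] turns such a formula into an instance of (CLIQUE) with at most $3m$ vertices and $q=m$. Part (a) then gives $\sigma=m^{O(1)}$ and $W=m+5$. An algorithm as in (b) would solve 3SAT in time $2^{O(m^{1-\epsilon}\log m)}$, a contradiction.

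(c) We use a theorem of Manurangsi [M26, Theorem 1].

> Assume Almost-ETH and fix $\eta\in(0,1)$. Given a graph on $n$ vertices and an integer $q$, no polynomial time algorithm distinguishes the case that there is a clique of size $q$ from the case that every $q$ vertices span at most $2^{-(\log n)^{1-\eta}}\binom q2$ edges.

Fix a rational $\eta\in(0,\epsilon)$ and put $t:=\binom q2$. We may assume that $n$ is large, $4\le q\le n$ and $|E|\ge t$, since the other cases are decided directly. Let $\lambda$ be the largest power of two with $2\lambda^2\le2^{(\log n)^{1-\eta}}$.

Set $R:=\lambda q$ and $P:=E\cup D$, where $D$ consists of $R|E|$ new elements. The family consists of $D$, of $R$ empty sets, and, for each vertex, of the set of edges incident with it. Finally, set

$$W:=|D|+3,\qquad C:=|D|+t-1.$$

Conditions (A1) and (A2) hold because $6\le t\le|E|\le|D|$ and $d_i\le2$. The sum in (A3) is at most $|E|+|D|(1-1/R)=|D|\le C$. The construction takes polynomial time, so $\sigma=n^{O(1)}$.

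Suppose there is a clique of size $q$. Its edges together with $D$ show that $\nu\le q+1$. By Lemma 3.3, a member of $\mathcal C$ has deficit at most $2/\lambda$. For large $n$ this is at most $2^{-(\log\sigma)^{1-\epsilon}}$.

Conversely, suppose some conflict inequality is violated. Then $\nu<R$. Every subset of $P$ of size $C+1$ contains at least $t$ edges. So there is a vertex set $X$ with $|X|<\lambda q$ and $|E(X)|\ge t$, and necessarily $|X|\ge q$. The expected number of edges in a uniformly random $q$-element subset of $X$ is at least

$$t\,\frac{q(q-1)}{|X|(|X|-1)}\ >\ \frac{t}{2\lambda^2}\ \ge\ 2^{-(\log n)^{1-\eta}}\,t.$$

This excludes the second case of Manurangsi's theorem and proves (c). ■

### 3.2 Separation of Heterogeneous Two-Cover Inequalities

The next reduction also applies to extended covers with $|L|=1$, the case treated by the heuristics in [FMW93b].

**Theorem 3.4** *Deciding whether $y$ violates a heterogeneous two-cover inequality is $\mathcal{NP}$-complete, even if $|M|=2$ and $y\in LP$. The same holds for extended cover inequalities.*

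**Proof.** We start from the following $\mathcal{NP}$-complete problem [GJ79, SP12].

> (EP) Given positive integers $a_1,\dots,a_{2n}$ with sum $2b$, is there an index set $I$ with $|I|=n$ and $a(I)=b$?

Put $A:=2b$, $w_i:=A+a_i$ and $B:=nA+b$. The $w_i$ sum to $2B$. Since $|a(I)-b|<A$ for every $I$, a set $I$ solves (EP) if and only if $w(I)=B$.

Take two knapsacks with $F_1:=4nA+4B-1$ and $F_2:=5nA$, and the items below. Encoding the numbers in the values $1-y_{i1}$ is the idea of [FMW93b].

| Items | Weight | $y_{i1}$ | $y_{i2}$ |
|---|---|---|---|
| $i=1,\dots,2n$ | $w_i$ | $1-w_i/(2B+1)$ | 0 |
| one item $z$ | $3B$ | $1/2$ | 0 |
| a set $K$ of $4n$ items | $A$ | 1 | 0 |
| a set $H$ of $5n$ items | $A$ | 0 | 1 |

Every item fits into both knapsacks. The load of $y$ on knapsack 1 is at most $4nA+7B/2\le F_1$, and $f(H)=F_2$. Hence $y\in LP$. The items outside $H\cup\{z\}$ weigh $4nA+2B\le F_1$ in total. Therefore

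$$\text{every cover for knapsack 1 that avoids $H$ contains $z$.}\tag{3}$$

Suppose $I$ solves (EP), and let $S:=K\cup I\cup\{z\}$. Then $f(S)=F_1+1$, so $S$ is a minimal cover. It has size $s=5n+1$, and

$$y(S,1)=s-\tfrac12-\tfrac{B}{2B+1}>s-1.$$

Any $s$ items weigh more than $F_2$, so (H) holds with $G:=H$ and $l=2$. Since $y(S\cup H,2)=s-1$, the heterogeneous two-cover inequality is violated. The extended cover inequality with $T_2:=H$ is violated as well.

For the converse, it suffices to find a violated cover inequality for knapsack 1. Such a cover avoids $H$, and contains $z$ by (3). Let $I$ be its intersection with $\{1,\dots,2n\}$. The cover condition gives $w(I)\ge B$. The violation gives $\frac12+w(I)/(2B+1)<1$, that is, $w(I)\le B$. So $I$ solves (EP).

Consider a violated heterogeneous two-cover inequality with data $S,G,k,l$. Note that $s\ge2$.

*Case $(k,l)=(1,2)$.* Every subset of $H$ fits into knapsack 2. If $|H\cap(S\cup G)|\ge s$, condition (H) therefore forces $H\cap(S\cup G)=S$. The left-hand side then equals $s(s-1)$, and there is no violation. Thus $y(S\cup G,2)\le s-1$. It follows that $y(S,1)>s-1$, so $S$ is the required cover.

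*Case $(k,l)=(2,1)$.* Here $S\not\subseteq H$, so $y(S,2)\le s-1$. With $Y:=(S\cup G)\setminus H$, the violation reads

$$y(Y,1)>s-\frac{y(S,2)}{s-1}.$$

If $S$ meets $H$, we use $y(Y,1)>s-1$, which gives $|Y|\ge s$. All $s$-element subsets of $Y$ differ from $S$. By (H) and (3), they are covers containing $z$. Hence $|Y|=s$, and $Y$ is the required cover.

If $S$ avoids $H$, then $y(Y,1)>s$. So $|Y|\ge s+1$, and $Y$ is a cover by (H). If $|Y|\ge s+2$, some $s$-element subset of $Y\setminus\{z\}$ would differ from $S$, contradicting (H) and (3). Hence $|Y|=s+1$, and $Y$ is again the required cover.

Finally, consider a violated extended cover inequality. If $k=1$, then $\delta<1$ forces $T_2\subseteq H$. As $T_2\cup\{i\}$ is a cover for knapsack 2 for all $i\in S$, the set $S$ avoids $H$. Its cover inequality thus has deficit at most $\delta$. If $k=2$, there is an item $i\in S\setminus H$. Then $T_1\cup\{i\}$ is a cover for knapsack 1 with deficit at most $\delta$. ■

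## 4 Exact Separation Algorithms

We now show that all three classes can be separated in polynomial time at points of $Q$ when the weights are bounded. The capacities and the number of knapsacks are unrestricted. Running times omit factors polynomial in the input length.

### 4.1 Multiple Cover Inequalities

Padberg and Rao [PR82] separate matching inequalities by a cut problem with a parity constraint. We proceed in that spirit with a larger modulus, using a theorem of Nägele, Sudakov and Zenklusen [NSZ19, Theorem 1.1].

> Let $p$ be a prime power and $r$ an integer. Let $h$ be an integer-valued submodular function, given by a value oracle, on a lattice of subsets of an $n$-element set, given by a digraph. Then $h$ can be minimized over the members $X$ of the lattice with $|X|\equiv r\pmod p$ in time $n^{2p+O(1)}$.

**Theorem 4.1** *For $y\in LP$, the multiple cover inequalities can be separated in time $\sigma^{O(W)}$.*

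**Proof.** If $W>\sigma$, enumerate all $2^\sigma$ pairs $(S,J)$. So assume $W\le\sigma$. For a subset $X=S\cup J$ of the disjoint union $N\cup M$, define

$$\delta(X):=|S|-y(S,J),\qquad e(X):=f(S)-F(J),\qquad h(X):=2W\delta(X)-e(X).$$

We seek $X$ with $e(X)\ge1$ and $\delta(X)<1$. The indicator function of the condition $\{i,k\}\subseteq X$ is supermodular, and $y\ge0$. Hence $h$ is submodular.

The knapsack and SOS constraints give

$$e(X)\le\sum_{i\in S}f_i\bigl(1-y(i,J)\bigr)\le W\delta(X).\tag{4}$$

Together with $\delta(X)\ge0$, this yields $|e(X)|\le h(X)$.

Let $p$ be the power of two with $2W\le p<4W$. We claim that $X$ defines a violated multiple cover inequality if and only if some $r\in\{1,\dots,W-1\}$ satisfies

$$e(X)\equiv r\pmod p\qquad\text{and}\qquad h(X)<2W-r.\tag{5}$$

If $X$ defines a violated inequality, then $e(X)<W$ by (4), and (5) holds with $r=e(X)$. Conversely, (5) implies $|e(X)-r|\le h(X)+r<p$. Thus $e(X)=r\ge1$, and $\delta(X)=(h(X)+r)/(2W)<1$. This proves the claim.

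It remains to minimize $h$ subject to $e(X)\equiv r\pmod p$, for each $r$. Replace item $i$ by $f_i$ copies. Replace knapsack $k$ by $c_k\in\{1,\dots,p\}$ copies, where $c_k\equiv-F_k\pmod p$. The sets containing all or none of the copies of each element form a lattice. On this lattice, cardinality is congruent to $e$ modulo $p$. After clearing denominators in $h$, the quoted theorem gives running time $(p\sigma)^{2p+O(1)}=\sigma^{O(W)}$. ■

### 4.2 Extended Cover Inequalities

Enumeration is used in [KNT98] and [DLZ22] for points with few fractional entries. The next lemma allows enumeration without such a bound.

**Lemma 4.2** *Suppose $y\in Q$ violates an extended cover inequality built on the minimal cover $S$ for $k$. Then $S$ differs from $S_k:=\{i\in N\mid y_{ik}\ge\frac12\}$ in fewer than $8W$ items.*

**Proof.** For each $l\in L$, we claim that

$$\sum_{i\in S}f_ix_i\le2W\sum_{j\in T_l}(1-x_j)\tag{6}$$

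is valid for $SK_l$. Let $Y\subseteq N$ fit into $l$, and put $c:=|T_l\setminus Y|$. If $c=0$, then $Y\cap S=\emptyset$. If $c\ge1$, then

$$f(Y\cap S)\le F_l-f(T_l)+cW<W+cW\le2cW,$$

because $T_l\cup\{i\}$ is a cover for $i\in S$. This proves the claim.

Let $\delta<1$ be the deficit. Applying (6) to the columns $l\in L$ of $y$ gives

$$\sum_{i\in S}f_i(1-y_{ik})=\sum_{i\in S}f_i\bigl(1-y(i,L\cup\{k\})\bigr)+\sum_{l\in L}\sum_{i\in S}f_iy_{il}\le2W\delta<2W.$$

The knapsack constraint for $k$ and $f(S)>F_k$ then give

$$\sum_{i\notin S}f_iy_{ik}<\sum_{i\in S}f_i(1-y_{ik})<2W.$$

Each item of $S\setminus S_k$ contributes at least $\frac12$ to the sum over $S$. Each item of $S_k\setminus S$ contributes at least $\frac12$ to the sum over $N\setminus S$. So both differences have fewer than $4W$ elements. ■

**Theorem 4.3** *For $y\in Q$, the extended cover inequalities can be separated in time $\sigma^{O(W)}$.*

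**Proof.** Enumerate all knapsacks $k$ and all minimal covers $S$ for $k$ that differ from $S_k$ in fewer than $8W$ items. By Lemma 4.2, no other pairs need be considered. For each $l\ne k$ compute

$$c_l:=\min\Bigl\{|T|-y(T,l)\ \Big|\ T\subseteq N\setminus S,\ f(T)+\min_{i\in S}f_i>F_l\Bigr\}$$

and a minimizer $T_l$, with $c_l:=\infty$ if there is no such set. Dynamic programming over the total weight does this in $O(|N|^2W)$ steps. Put $L:=\{l\ne k\mid c_l<y(S,l)\}$ and

$$\delta^*:=|S|-y(S,L\cup\{k\})+\sum_{l\in L}c_l.$$

This choice minimizes the deficit when $L$ may be empty and the sets $T_l$ may overlap. So if $\delta^*\ge1$, no extended cover inequality built on $S$ and $k$ is violated.

Suppose $\delta^*<1$. Then $L\ne\emptyset$, since $y$ satisfies the cover inequality of $S$. The sets $T_l$, $l\in L$, are disjoint, since an item $j\in T_l\cap T_{l'}$ with $l\ne l'$ would give $\delta^*\ge2-y_{jl}-y_{jl'}\ge1$. We have therefore found a violated extended cover inequality. ■

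### 4.3 Heterogeneous Two-Cover Inequalities

**Theorem 4.4** *For $y\in[0,1]^{N\times M}$, the heterogeneous two-cover inequalities can be separated in pseudopolynomial time.*

**Proof.** Fix $k\ne l$ and $s\in\{2,\dots,|N|\}$. Scan the items by nondecreasing weight, placing each in $S$, in $G$, or in neither. These choices add $y_{ik}+(s-1)y_{il}$, $(s-1)y_{il}$ and $0$, respectively, to the left-hand side.

The test set $T$ of Section 2 can be built during the scan. An item just placed in $S\cup G$ enters $T$ if currently $|T|<s-1$, or if $|T|=s-1$ and $G$ is now nonempty.

It thus suffices to record $|S|$, $f(S)$, $|T|$, $f(T)$ and whether $G$ is empty. This gives $O(|N|^4W^2)$ states per step. Dynamic programming finds the largest left-hand side for each state. A final state is admissible if $|S|=s$, $f(S)>F_k$, and either $G=\emptyset$ or $f(T)>F_l$. A violated inequality with these $k,l,s$ exists exactly when some admissible state has value above $s(s-1)$. ■

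## 5 Conclusions

Together with the result of [DLZ22] on $(1,d)$-configurations, Theorems 3.1 and 3.4 show that separation is $\mathcal{NP}$-hard for every class in the conjecture of [FMW93b]. Minimal covers and heterogeneous two-covers admit pseudopolynomial algorithms. Multiple covers and extended covers do not, unless $\mathcal P=\mathcal{NP}$. For these two classes the exponent in Theorems 4.1 and 4.3 must depend on $W$ unless FPT $=$ W[1], and under Almost-ETH it cannot be lowered to $O(W^{1-\epsilon})$.

Our results concern the joint inequalities before lifting. We have not determined the complexity of separating their lifted versions.

## References

[Bo92] E. A. Boyd, "A Pseudopolynomial Network Flow Formulation for Exact Knapsack Separation", *Networks* 22, 503–514 (1992).

[DF95] R. G. Downey and M. R. Fellows, "Fixed-Parameter Tractability and Completeness II: On Completeness for W[1]", *Theoretical Computer Science* 141, 109–131 (1995).

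[DLZ22] A. Del Pia, J. Linderoth and H. Zhu, "On the Complexity of Separating Cutting Planes for the Knapsack Polytope", arXiv:2111.06556v3 (2022).

[FMW93a] C. E. Ferreira, A. Martin and R. Weismantel, "Facets for the Multiple Knapsack Problem", Konrad-Zuse-Zentrum Berlin, *Preprint* SC 93-04 (1993).

[FMW93b] C. E. Ferreira, A. Martin and R. Weismantel, "A Cutting Plane Based Algorithm for the Multiple Knapsack Problem", Konrad-Zuse-Zentrum Berlin, *Preprint* SC 93-07 (1993).

[GJ79] M. R. Garey and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, San Francisco (1979).

[GNS99] Z. Gu, G. L. Nemhauser and M. W. P. Savelsbergh, "Lifted Cover Inequalities for 0-1 Integer Programs: Complexity", *INFORMS Journal on Computing* 11, 117–123 (1999).

[K72] R. M. Karp, "Reducibility among Combinatorial Problems", in *Complexity of Computer Computations*, Plenum Press, New York, 85–103 (1972).

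[KNT98] D. Klabjan, G. L. Nemhauser and C. Tovey, "The Complexity of Cover Inequality Separation", *Operations Research Letters* 23, 35–40 (1998).

[M26] P. Manurangsi, "Almost-Polynomial Ratio Almost-ETH-Hardness of Approximating Densest k-Subgraph", arXiv:1611.05991, version of October 28, 2026.

[NSZ19] M. Nägele, B. Sudakov and R. Zenklusen, "Submodular Minimization Under Congruency Constraints", *Combinatorica* 39, 1351–1386 (2019); arXiv:1707.06212.

[PR82] M. W. Padberg and M. R. Rao, "Odd Minimum Cut-Sets and b-Matchings", *Mathematics of Operations Research* 7, 67–80 (1982).

[W90] L. A. Wolsey, "Valid Inequalities for 0-1 Knapsacks and MIPs with Generalised Upper Bound Constraints", *Discrete Applied Mathematics* 29, 251–261 (1990).
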